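\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Risk}{\operatorname{Risk}}
\newcommand{\Vk}{V_n^{(k)}}
\newcommand{\hbeta}{\widehat\beta}
\newcommand{\seeapp}{\begin{proof}See Appendix~\ref{app:proofs}.\end{proof}}

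\title{Minimax Exact Inference in Fixed-Effect Regressions\\ at Every Level of Concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact sign-flip tests for a coefficient in a fixed-effect regression need contrasts with disjoint supports, and their efficiency theory needs diffuse identifying variation. This paper removes both requirements and determines, up to constants depending only on the level, how precise exact inference can be in every design. Under independent symmetric error blocks, any $t$-type statistic can be calibrated by its maximum over error vectors supported on $k$ blocks, provided $2^{-k}<\alpha$. Optimizing the statistic is a semidefinite program with value $W_k$. Over uncorrelated errors of variance $\sigma^2$, the minimax mean squared error of an exact $95\%$ confidence set lies between $0.1\,\sigma^2/W_5$ and $68\,\sigma^2/W_5$, for every design and sample size. In two-way designs with bounded effective resistances, $W_5$ is comparable to the identifying variation left after the worst five observations are deleted. There the interval is also rate-optimal under Gaussian errors, and the oracle rate is attainable if and only if that remainder is a non-vanishing share of the total.
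\end{abstract}

\section{Introduction}\label{sec:intro}

A regression with thousands of observations may identify its coefficient of interest from very few of them. \citet{Young2022} documents such concentration in published work, together with the damage it does to conventional tests. Finite-sample exact tests avoid the damage at some cost in precision. This paper asks how much of that cost is unavoidable.

The model is
\begin{equation}\label{eq:model}
Y=x\beta+D\gamma+\varepsilon ,
\end{equation}
where $x\in\R^n$ is the treatment and $D$ collects the fixed-effect dummies and any other controls. Let $M_D$ be the orthogonal projector onto $\Z:=\ker(D')$. The identifying variation is $V_n=x'M_Dx$, and the largest share held by one observation is $\lambda_n=\max_i(M_Dx)_i^2/V_n$.

Our starting point is \citet{Halkiewicz2026}, who builds on the exact $t$-test of \citet{Pouliot2026}. He chooses unit contrasts $v_1,\dots,v_C\in\Z$ with disjoint supports and flips the signs of their scores. His Theorem~3.3 shows that this test is exact under independent symmetric error blocks. His Theorem~3.11 shows that its Pitman efficiency is the capture ratio $\kappa=\sum_c(v_c'x)^2/V_n$. The second result assumes equal variances, bounded fourth moments, $C\to\infty$, no dominant contrast, and $\lambda_n\to0$. It therefore does not describe the concentrated designs that motivate the test. Nor does it say whether good supports exist, how to find them, or whether some other exact test does much better.

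We first show that exactness does not need disjoint supports. Take any linear estimator and any nonnegative quadratic variance estimator that annihilate $D$. Maximize the absolute $t$-ratio over error vectors supported on $k$ blocks. If $2^{-k}<\alpha$, an explicit multiple of this maximum is a valid level-$\alpha$ critical value, and the multiple depends only on $k$ and $\alpha$ (Theorem~\ref{thm:exact}). The assumption on the errors is the same as for sign flips.

Choosing the statistic then becomes a convex problem. Its value is
\begin{equation}\label{eq:W}
W_k:=\max_{A\succeq0,\ AD=0,\ \tr A\le1}\ \ \min_{\mu\ k\text{-sparse}}\ (x-\mu)'A(x-\mu).
\end{equation}
Our main result is that $W_k$, with $k=\lceil\log_2(1/\alpha)\rceil$, plays the part for exact inference that $V_n$ plays for estimation (Theorem~\ref{thm:main}). At the $5\%$ level it reads
\begin{equation}\label{eq:headline}
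0.1\,\frac{\sigma^2}{W_5}\ \le\
\inf_{I\text{ exact}}\ \ \sup_{\substack{\beta,\ \gamma,\ \E\varepsilon=0\\ \E\varepsilon\varepsilon'=\sigma^2I_n}}\
\E\sup_{b\in I}(b-\beta)^2\ \le\ 68\,\frac{\sigma^2}{W_5}.
\end{equation}
The infimum is over all exact confidence sets, including randomized sets and sets not generated by a group. There is no condition on the design.

In two-way designs the answer has a simpler form. Let $\Vk$ be the identifying variation left after the least favorable $k$ observations are deleted. If effective resistances in the observation graph are bounded, then $W_k$ and $\Vk$ have the same order (Theorem~\ref{thm:leverage} and Proposition~\ref{prop:resist}). In that case some exact test consistently detects a departure of size $\delta_n$ under Gaussian errors if and only if $\delta_n^2\Vk\to\infty$, and ours does (Corollary~\ref{cor:iff}).

\paragraph{What is new.} Nuisance annihilation and its cycle-space description come from \citet{Pouliot2026} and \citet{Halkiewicz2026}. Bounding a self-normalized statistic by conditioning on the magnitudes of symmetric errors goes back to \citet{Efron1969}. The contributions here are the exactness theorem for overlapping contrasts, the matching bounds \eqref{eq:headline}, and the comparison of $W_k$ with $\Vk$. The new interval is never worse than a sign-flip interval by more than a factor depending on $\alpha$. It also attains the oracle rate in some designs where no support system can reject at all (Section~\ref{sec:compare}). Optimality is always meant up to constants: in a diffuse design with a good packing, the sign-flip interval can be the shorter one.

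\section{Background on exactness and concentration}\label{sec:background}

The design $(x,D)$ is fixed, with $V_n>0$. So is a partition of the observations into blocks $B_1,\dots,B_K$; singleton blocks are the leading case. A vector is \emph{$k$-sparse} if it vanishes outside some set of at most $k$ blocks. Logarithms without a subscript are natural, and $1/0=\infty$.

\begin{assumption}[Symmetric error blocks]\label{ass:sym}
The subvectors $\varepsilon_{B_1},\dots,\varepsilon_{B_K}$ are independent, and each has the same law as its negative.
\end{assumption}

A test $\phi:\R^n\to[0,1]$ of $\beta=\beta_0$ is \emph{exact at level $\alpha$} if its null rejection probability is at most $\alpha$ for every $\gamma$ and every error law satisfying Assumption~\ref{ass:sym}. A possibly randomized confidence set $I$ is exact if $\Pp(\beta\notin I)\le\alpha$ for all $\beta$, $\gamma$ and all such laws.

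\begin{definition}[Error and risk]\label{def:risk}
The error of a confidence set is $\err(I):=\sup_{b\in I}|b-\beta|$, taken to be zero for the empty set and assumed measurable. For a class $\mathcal F$ of error laws,
\[
\Risk(I,\mathcal F):=\sup_{\beta,\,\gamma,\,F\in\mathcal F}\E\,\err(I)^2 .
\]
The Gauss--Markov class $\mathcal G$ consists of all laws with mean zero and covariance $\sigma^2I_n$. The class $\mathcal N\subset\mathcal G$ consists of the single law $N(0,\sigma^2I_n)$.
\end{definition}

This criterion controls both length and power. The length of $I$ is at most $2\err(I)$, and $\Pp(\beta_0\in I)\le\E\,\err(I)^2/(\beta-\beta_0)^2$.

Define the \emph{trimmed identifying variation}
\[
\Vk:=\min_{\mu\ k\text{-sparse}}\|M_D(x-\mu)\|^2 .
\]
It is the smallest residual sum of squares of $x$ on $D$ that can be reached by deleting at most $k$ blocks. It limits every exact test.

\begin{proposition}[A power envelope under concentration]\label{prop:gauss}
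Let $k\ge1$ and $\eta:=2^{k-1}\alpha<1$. For every exact level-$\alpha$ test of $\beta=\beta_0$ and every $\delta>0$, there are $\beta\in\{\beta_0\pm\delta\}$ and $\gamma$ at which the power under $N(0,\sigma^2I_n)$ errors is at most
\[
\Phi\Big(\Phi^{-1}(\eta)+\delta\sqrt{\Vk}/\sigma\Big).
\]
Consequently, every exact confidence set satisfies
$\Risk(I,\mathcal N)\ge\Phi\big(-1-\Phi^{-1}(\eta)\big)\,\sigma^2/\Vk$.
\end{proposition}
\seeapp

The reason is familiar from the sign test. Symmetric errors on five blocks reproduce any given pattern on those blocks, or its negative, with probability $1/16>0.05$. Evidence confined to five blocks therefore cannot be decisive at the $5\%$ level, however large it is.

\section{Exact inference via overlapping contrasts}\label{sec:exact}

The critical values are expressed through one function. For $d\in[0,1]$ and $c\ge0$, put
\[
g(d):=\sum_{j\ge1}\frac{(1-d)^j}{2j(2j-1)},\qquad
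f(c):=\begin{cases}ce^{1-c},&c\le1,\\ 1,&c>1,\end{cases}\qquad
h(c):=g(f(c)).
\]
A $\pm1$ variable with variance $d$ has entropy $\log2-g(d)$. Since $g$ is convex and decreasing and $f$ is concave and nondecreasing, $h$ is convex and nonincreasing. It is continuous, with $h(0)=\log2$ and $h(1)=0$. When $2^{-k}<\alpha$ we may therefore define
\begin{equation}\label{eq:L}
L_{k,\alpha}:=\min\Big\{L\ge1:\ k\,h\Big(\frac{2\log(2/\alpha)+2}{kL^2}\Big)\ge\log\frac1\alpha\Big\}.
\end{equation}
At $\alpha=0.05$ this gives $L_{5,\alpha}\approx8.16$, $L_{10,\alpha}\approx2.11$ and $L_{23,\alpha}=1$.

\begin{theorem}[Finite-sample exactness without disjoint supports]\label{thm:exact}
Let Assumption~\ref{ass:sym} hold and let $k\ge1$. Let $q\in\R^n$ and $Q\succeq0$ be nonrandom, with $q'D=0$, $QD=0$, and
\begin{equation}\label{eq:sparse}
(q'\mu)^2\le\mu'Q\mu\qquad\text{for every $k$-sparse }\mu .
\end{equation}
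Put $r=Y-x\beta_0$. If $\beta=\beta_0$, then:
\begin{enumerate}[label=(\alph*)]
\item $\Pp\big((q'r)^2>L_{k,\alpha}^2\,r'Qr\big)\le\alpha$ for every $\alpha\in(2^{-k},1)$;
\item $\Pp\big((q'r)^2>r'Qr\big)\le2e^{1-k/6}$.
\end{enumerate}
\end{theorem}
\seeapp

Condition \eqref{eq:sparse} fixes the scale of $Q$: it says that the ratio $|q'r|/\sqrt{r'Qr}$ is at most one on sparse errors. The form $r'Qr$ can be any sum of squared annihilating contrasts, with any pattern of overlap. No moments are assumed.

\begin{remark}[The range of levels]\label{rem:range}
Part (a) cannot be extended to any $\alpha<2^{-k}$, whatever the multiplier. Take $D=0$, $n=k+1$ singleton blocks, $q=\one$, and $Q=k(k+1)(I_n-\one\one'/n)$. Then \eqref{eq:sparse} holds by Cauchy--Schwarz. Rademacher errors are all equal with probability $2^{-k}$, and then $r'Qr=0\ne q'r$.
\end{remark}

The proof rests on an entropy inequality. \citet{Odlyzko1988} observed that a subspace of codimension $k$ contains at most a fraction $2^{-k}$ of the sign vectors. The next lemma is an approximate version with no dependence on dimension.

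\begin{lemma}[Small eigenvalues cost entropy]\label{lem:entropy}
Let $s$ have any distribution on $\{\pm1\}^K$, with Shannon entropy $\operatorname{Ent}(s)$. If $\E ss'$ has eigenvalues $c_1\le\dots\le c_K$, then
\[
K\log2-\operatorname{Ent}(s)\ \ge\ \sum_{j=1}^Kh(c_j).
\]
\end{lemma}
\seeapp

We apply the lemma to the signs of the error blocks, conditioned on rejection. Condition \eqref{eq:sparse} forces their second-moment matrix to have $k$ small eigenvalues. Each costs almost one bit, so rejection has probability not much above $2^{-k}$.

\subsection{Minimax precision}\label{sec:minimax}

Let $\mathcal A:=\{A\succeq0:AD=0,\ \tr A\le1\}$, and let $w_k(A)$ be the inner minimum in \eqref{eq:W}. Thus $W_k=\max_{A\in\mathcal A}w_k(A)$. The maximum is attained because $\mathcal A$ is compact and $w_k$ is an infimum of linear functions.

For $A\in\mathcal A$ with $w_k(A)>0$, define
\begin{equation}\label{eq:interval}
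\begin{gathered}
\hbeta_A:=\frac{x'AY}{x'Ax},\qquad
\widehat s_A^{\,2}:=(Y-x\hbeta_A)'A(Y-x\hbeta_A),\\
I_A:=\Big\{b:\ |b-\hbeta_A|\le L_{k,\alpha}\,\widehat s_A\big/\sqrt{w_k(A)}\Big\}.
\end{gathered}
\end{equation}
This is a weighted least-squares interval. Write $I_*$ for the interval built from a maximizer $A$, and set $I_*=\R$ if $W_k=0$.

\begin{lemma}[Dual form]\label{lem:dual}
We have $W_k=\inf\|\E zz'\|_{\mathrm{op}}$, where $z=M_D(x-\mu)$ and the infimum is over random $k$-sparse vectors $\mu$ taking finitely many values. Moreover, $\Vk/\dim\Z\le W_k\le\Vk$.
\end{lemma}
\seeapp

A nonrandom $\mu$ gives the bound $\Vk$. A random $\mu$ can give a smaller value by scattering the unexplained part of the treatment over many directions, where it resembles noise.

\begin{theorem}[Minimax precision of exact inference]\label{thm:main}
Fix any design, any block partition, $\alpha\in(0,1)$ and $k\ge1$.
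\begin{enumerate}[label=(\alph*)]
\item If $2^{-k}<\alpha$, every interval \eqref{eq:interval} is exact at level $\alpha$. For all $\beta$, $\gamma$ and every error law with $\E\varepsilon\varepsilon'\preceq\sigma^2I_n$,
\[
\E\,\err(I_A)^2\le(1+L_{k,\alpha}^2)\,\sigma^2/w_k(A).
\]
\item If $\alpha<2^{1-k}$, every confidence set $I$ that is exact at level $\alpha$ satisfies
\[
\Risk(I,\mathcal G)\ge\tfrac12(1-2^{k-1}\alpha)\,\sigma^2/W_k .
\]
\end{enumerate}
In particular, if $\alpha$ is not a power of $1/2$ and $k=\lceil\log_2(1/\alpha)\rceil$, then
\[
\frac{1-2^{k-1}\alpha}{2}\,\frac{\sigma^2}{W_k}\ \le\ \inf_{I\text{ exact}}\Risk(I,\mathcal G)\ \le\ \Risk(I_*,\mathcal G)\ \le\ (1+L_{k,\alpha}^2)\,\frac{\sigma^2}{W_k}.
\]
\end{theorem}
\seeapp

The levels $10\%$, $5\%$ and $1\%$ correspond to $k=4$, $5$ and $7$. It matters that the same $k$ appears on both sides, since a concentrated design can have $W_k>0=W_{k+1}$. The upper bound covers independent heteroskedastic errors with variances at most $\sigma^2$. The lower bound uses errors that are uncorrelated but dependent. Section~\ref{sec:twoway} gives conditions under which independent Gaussian errors are already least favorable up to constants.

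\begin{remark}[Computation]\label{rem:compute}
For a set $S$ of $\min(k,K)$ blocks, let $E_S$ consist of the corresponding columns of $I_n$. Then $w_k(A)\ge w$ if and only if
\[
[\,x\ \ E_S\,]'A\,[\,x\ \ E_S\,]\succeq\operatorname{diag}(w,0,\dots,0)\qquad\text{for all such }S.
\]
Hence \eqref{eq:W} is a semidefinite program of polynomial size for fixed $\alpha$, although it is large. Validity does not require solving it. Part (a) holds, with the same proof, when $w_k(A)$ is replaced throughout by any positive lower bound.
\end{remark}

\begin{remark}[Precision under heteroskedasticity]\label{rem:het}
Let $\Omega\succ0$ be a block-diagonal working covariance. Premultiplying \eqref{eq:model} by $\Omega^{-1/2}$ preserves both Assumption~\ref{ass:sym} and sparsity. Theorem~\ref{thm:main} therefore holds with $\sigma^2\Omega$ in place of $\sigma^2I_n$, once the constraint $\tr A\le1$ is replaced by $\tr(A\Omega)\le1$. An incorrect $\Omega$ does not affect coverage.
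\end{remark}

\section{Two-way designs and effective resistance}\label{sec:twoway}

In this section blocks are singletons. For a set $S$ of observations, let $P_S$ be the orthogonal projector onto
\[
\Z_S:=\{q\in\Z:q_i=0\text{ for all }i\in S\}.
\]
Then $\Vk=\min_{|S|\le k}\|P_Sx\|^2$. For $i\notin S$, the number $1-(P_S)_{ii}$ is the leverage of observation $i$ in the regression on $D$ with $S$ deleted. Define the \emph{leverage margin}
\[
\rho_k:=\min\big\{(P_S)_{ii}:\ |S|\le k-1,\ i\le n,\ (P_S)_{ii}>0\big\}.
\]
The margin ignores observations with leverage exactly one. It does not involve $x$, so bounding it places no limit on concentration.

\begin{theorem}[Trimmed variation is attainable]\label{thm:leverage}
For every design and every $k\ge1$,
\[
\frac{(\rho_k/10)^k}{k!}\,\Vk\ \le\ W_k\ \le\ \Vk .
\]
\end{theorem}
\seeapp

Now let $D$ consist of two sets of fixed effects. The observations are the edges of a bipartite multigraph $G$. When edges are oriented from one side to the other, $\Z$ is its space of circulations \citep[Proposition~4.1]{Halkiewicz2026}. Treat each edge as a unit resistor, and let $R$ be the largest effective resistance between two vertices in the same component. It is at most the largest diameter of a component, so $R\le2$ in a balanced panel. It is also at most $2/\nu$, where $\nu$ is the smallest positive eigenvalue of the graph Laplacian.

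\begin{proposition}[Resistance controls the margin]\label{prop:resist}
Let $k\ge1$.
\begin{enumerate}[label=(\alph*)]
\item Every two-way design satisfies $\rho_k\ge1/\{4k(2R+1)\}$. Hence
\[
W_k\ \ge\ \frac{\Vk}{k!\,\{40k(2R+1)\}^k}.
\]
\item The exponent of $R$ is sharp. There are two-way designs with $R\to\infty$, $\Vk>0$ and $W_k\le2^k(k+1)^{k+1}R^{-k}\,\Vk$.
\end{enumerate}
\end{proposition}
\seeapp

Combining these bounds with Proposition~\ref{prop:gauss} gives a necessary and sufficient condition for power.

\begin{corollary}[The detection boundary]\label{cor:iff}
Fix $\sigma>0$ and a level $\alpha$ that is not a power of $1/2$, and put $k=\lceil\log_2(1/\alpha)\rceil$. Consider a sequence of designs with $\rho_k$ bounded away from zero, such as two-way designs with bounded $R$.
\begin{enumerate}[label=(\alph*)]
\item The minimax risks of exact confidence sets over $\mathcal N$ and over $\mathcal G$ are both of order $\sigma^2/\Vk$, and $I_*$ attains this order.
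\item Let $\delta_n>0$. Exact tests whose Gaussian power tends to one at $\beta=\beta_0\pm\delta_n$, uniformly in $\gamma$, exist if and only if $\delta_n^2\Vk\to\infty$. In that case the test that rejects when $\beta_0\notin I_*$ has this property, uniformly over all error laws with $\E\varepsilon\varepsilon'\preceq\sigma^2I_n$.
\end{enumerate}
\end{corollary}

\begin{proof}
The lower bound in (a) and necessity in (b) follow from Proposition~\ref{prop:gauss}. The upper bound in (a) follows from Theorems~\ref{thm:main}(a) and~\ref{thm:leverage}. The same two theorems and Markov's inequality give sufficiency in (b).
\end{proof}

The Gaussian oracle is consistent whenever $\delta_n^2V_n\to\infty$. In these designs an exact $5\%$ test can match that rate if and only if
\[
\liminf_n V_n^{(5)}/V_n>0 .
\]
This allows $\lambda_n$ to stay near any value below one.

\section{Comparison with disjoint supports}\label{sec:compare}

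We return to general designs and blocks. Let $v_1,\dots,v_C\in\Z$ be unit vectors whose supports are disjoint unions of blocks. Order the loadings $b_c=v_c'x$ by decreasing absolute value, and put $\Sigma^{(k)}:=\sum_{c>k}b_c^2$. Let $I_{\mathrm{flip}}$ be the confidence set obtained by inverting a sign-flip test on these contrasts, with any statistic.

\begin{proposition}[Dominance up to constants]\label{prop:dom}
If $k\ge1$ and $\Sigma^{(k)}>0$, then
\[
W_k\ \ge\ \frac{(\Sigma^{(k)})^2}{(1+\sqrt k)^2\,(\Sigma^{(k)}+kb_{k+1}^2)}\ \ge\ \frac{\Sigma^{(k)}}{2(k+1)^2}.
\]
If $\alpha$ is not a power of $1/2$ and $k=\lceil\log_2(1/\alpha)\rceil$, there is a constant $C_\alpha$, depending only on $\alpha$, such that
\[
\Risk(I_*,\mathcal G)\le C_\alpha\Risk(I_{\mathrm{flip}},\mathcal N)
\]
for every design and every such contrast system.
\end{proposition}
\seeapp

When no loading dominates, the first bound becomes $W_k\ge(1-o(1))\,\kappa V_n/(1+\sqrt k)^2$. The convex program thus matches the order of the best packing without searching for one. The reverse comparison fails, even in diffuse two-way designs.

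\begin{example}[The oracle rate where no sign-flip test can reject]\label{ex:k44}
Start from the complete $4\times4$ panel with singleton blocks. Take a treatment $x_0$ whose alternating sum around every cycle is nonzero, as holds for almost every $x_0$. Deleting five of the sixteen edges leaves a cycle, so $V_n^{(5)}>0$. Lemma~\ref{lem:dual} gives $W_5>0$.

Now replace each edge by a path of odd length $m$, so that $n=16m$. Let $J$ map each original coordinate vector to the vector $m^{-1/2}(1,-1,\dots,1)$ on the corresponding path, and take $x=\sqrt m\,Jx_0$. The map $J$ is an isometry that takes the old cycle space onto the new one, and $J'$ maps the $k$-sparse vectors onto the $k$-sparse vectors. By Lemma~\ref{lem:dual}, both $V_n$ and $W_5$ are multiplied by $m$. Also $\lambda_n\le1/m$. Thus $I_*$ is an exact $95\%$ interval with risk $O(\sigma^2/V_n)$ as $m\to\infty$.

On the other hand, every nonzero annihilating contrast uses at least four whole paths. Hence $C\le4$, and every full-enumeration sign-flip $p$-value is at least $1/16$. The $95\%$ sign-flip confidence set is the whole line, for every choice of supports and statistic.
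\end{example}

\section{Discussion}\label{sec:discussion}

\paragraph{Summary.} The precision of exact inference is governed by how well errors on $\lceil\log_2(1/\alpha)\rceil$ blocks can imitate the treatment. Every exact procedure must allow for such errors. Theorem~\ref{thm:exact} shows that allowing for them is enough, up to a constant, to cover all independent symmetric errors. The resulting quantity $W_k$ depends on the design alone.

\paragraph{Relation to existing methods.} The closest work is \citet{Halkiewicz2026}, who asks whether overlapping cycles can be used and poses the problem of splitting a graph into balanced supports. Theorem~\ref{thm:exact} answers the first question. Proposition~\ref{prop:dom} shows that rate-optimal inference does not need a solution to the second, which we leave open as a combinatorial problem. The finite-sample tests of \citet{LeiBickel2021} and \citet{WenWangWang2025} assume exchangeable errors, and so do not cover arbitrary heteroskedasticity.

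The case $k=1$ of condition \eqref{eq:sparse} has precedents for Gaussian errors. \citet{PP2016} show that a robust test has size one if its statistic exceeds the critical value at a coordinate vector. \citet{PP2025} give conditions under which size-controlling critical values exist. \citet{Hansen2025} shows that a jackknife variance estimator is never biased downward, which is \eqref{eq:sparse} with $k=1$, and obtains a Cauchy bound on coverage under normality. The threshold $\log_2(2/\alpha)$ for the number of independent estimates is central to the HulC of \citet{HulC2024}. Deleting a few observations is also the basis of the sensitivity measure of \citet{BGM2020}, which uses the outcome, whereas $\Vk$ does not.

The proofs borrow several tools. \citet{BDSS2022} use elementary symmetric polynomials to study matrices whose small principal submatrices are positive semidefinite. Lemma~\ref{lem:spectrum} combines their observation with an inequality from \citet{GuruswamiSinop2012}. Bounding the size of a set of sign vectors through its entropy is a standard device; see \citet{IMR2014}. Other entropy bounds in terms of second moments appear in \citet{WainwrightJordan2006} and \citet{Bach2022}. The feature of Lemma~\ref{lem:entropy} that we need is the sharp cost $\log2$ for each vanishing eigenvalue, whatever the dimension.

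\paragraph{Open problems.} The constants in \eqref{eq:headline} are far apart, and those in Theorem~\ref{thm:leverage} are crude. Reducing them, and solving \eqref{eq:W} on large networks, are needed before the interval can be recommended for routine use. When $\alpha=2^{-k}$, our lower and upper bounds involve $W_k$ and $W_{k+1}$ respectively and need not match. Finally, when $\rho_k\to0$ we determine the order of the minimax risk over $\mathcal G$ but not over $\mathcal N$.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:gauss} (A power envelope under concentration)}

\emph{Restatement.} If $\eta=2^{k-1}\alpha<1$, the Gaussian power of an exact test is at most $\Phi(\Phi^{-1}(\eta)+\delta\sqrt{\Vk}/\sigma)$ at some alternative with $|\beta-\beta_0|=\delta$. The risk bound follows.

\begin{proof}
Subtracting $x\beta_0$ from $Y$, assume $\beta_0=0$. Let $\phi$ be exact. We first show that
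\begin{equation}\label{eq:hide}
\E\phi(\mu+D\gamma+\varepsilon)+\E\phi(-\mu+D\gamma+\varepsilon)\le2\eta
\end{equation}
for every $k$-sparse $\mu$, every $\gamma$, and every $\varepsilon$ satisfying Assumption~\ref{ass:sym}. For $\mu=0$ the left side is at most $2\alpha\le2\eta$. Otherwise, form $\widetilde\mu$ by multiplying the blocks of $\mu$ by independent uniform signs, independent of $\varepsilon$. Then $\widetilde\mu+\varepsilon$ satisfies Assumption~\ref{ass:sym}, and $\widetilde\mu$ equals each of $\mu$ and $-\mu$ with probability at least $2^{-k}$. Exactness gives \eqref{eq:hide}.

Let $\mu$ attain $\Vk$ and put $z=M_D(x-\mu)$. Then $x=\mu+z+D\gamma_0$ for some $\gamma_0$. By \eqref{eq:hide}, there is $\tau\in\{\pm1\}$ such that $\phi$ has mean at most $\eta$ under $N(\tau\delta\mu,\sigma^2I_n)$. At $(\beta,\gamma)=(\tau\delta,-\tau\delta\gamma_0)$ the outcome has law $N(\tau\delta\mu+\tau\delta z,\sigma^2I_n)$. The Neyman--Pearson lemma bounds the power there by $\Phi(\Phi^{-1}(\eta)+\delta\|z\|/\sigma)$.

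For an exact confidence set, apply this to $\phi(y)=\Pp(0\notin I\mid Y=y)$. On the event $0\in I$ we have $\err(I)\ge\delta$. Take $\delta=\sigma/\sqrt{\Vk}$, or let $\delta\to\infty$ if $\Vk=0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:entropy} (Small eigenvalues cost entropy)}

\emph{Restatement.} If $s\in\{\pm1\}^K$ and $\Gamma=\E ss'$ has eigenvalues $c_1\le\dots\le c_K$, then $K\log2-\operatorname{Ent}(s)\ge\sum_jh(c_j)$.

\begin{proof}
\emph{Step 1: prediction errors.} Let $d_i\in[0,1]$ be the squared $L^2$ distance from $s_i$ to the linear span of $s_1,\dots,s_{i-1}$. Let $m_i=\E[s_i\mid s_1,\dots,s_{i-1}]$. The conditional mean is the best predictor, so $\E(1-m_i^2)\le d_i$. The chain rule for entropy, Jensen's inequality and monotonicity of $g$ give
\begin{equation}\label{eq:chain}
K\log2-\operatorname{Ent}(s)=\sum_i\E\,g(1-m_i^2)\ \ge\ \sum_ig(d_i).
\end{equation}

\emph{Step 2: comparison with eigenvalues.} Put $y_i=-\log d_i$ and $\zeta_j=-\log f(c_j)$, both in $[0,\infty]$. We claim that
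\begin{equation}\label{eq:trunc}
\sum_i\min(t,y_i)\ \ge\ \sum_j\min(t,\zeta_j)\qquad\text{for every }t>0.
\end{equation}
Let $T=\{i:y_i\le t\}$ and $u=K-|T|$. If $T$ is empty the claim is immediate. Otherwise let $c_1'\le\dots\le c_{K-u}'$ be the eigenvalues of the principal submatrix $\Gamma_T$.

The Gram determinant $\det\Gamma_T$ is the product, over $i\in T$, of the squared distance from $s_i$ to the span of its predecessors in $T$. Each such factor is at least $d_i$. Since $\Gamma_T$ has unit diagonal, $\sum_j(1-c_j')=0$. Cauchy interlacing gives $c_j'\le c_{j+u}$. Hence
\[
\prod_{i\in T}d_i\ \le\ \det\Gamma_T=\prod_jc_j'e^{1-c_j'}\ \le\ \prod_jf(c_j')\ \le\ \prod_{j>u}f(c_j).
\]
The left side of \eqref{eq:trunc} equals $ut+\sum_{i\in T}y_i$. It is therefore at least $ut+\sum_{j>u}\zeta_j$, which is at least the right side.

\emph{Step 3: integration over $t$.} Let $\psi(y)=g(e^{-y})$, so that $\psi(0)=0$. With $\omega=1-e^{-y}$, differentiating the series gives
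\[
\psi'(y)=(1-\omega)\sum_{j\ge1}\frac{\omega^{j-1}}{2(2j-1)}=\frac12-\sum_{j\ge1}\frac{\omega^j}{4j^2-1}.
\]
This decreases to zero as $y\to\infty$. Therefore $-\psi''\ge0$ and
\[
\psi(y)=\int_0^\infty\min(t,y)\,\{-\psi''(t)\}\,dt,\qquad y\in[0,\infty].
\]
Integrating \eqref{eq:trunc} against $-\psi''$ yields $\sum_ig(d_i)\ge\sum_jh(c_j)$. Combine this with \eqref{eq:chain}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact} (Exactness without disjoint supports)}

\emph{Restatement.} Under \eqref{eq:sparse} and the null, the event $(q'r)^2>L^2r'Qr$ has probability at most $\alpha$ for $L=L_{k,\alpha}$, and at most $2e^{1-k/6}$ for $L=1$.

We need one fact about eigenvalues.

\begin{lemma}\label{lem:spectrum}
Let $\Lambda$ be a symmetric $K\times K$ matrix whose principal submatrices of order at most $k$ are positive semidefinite. Suppose its eigenvalues are $\ell_1\ge\dots\ge\ell_{K-1}\ge0>-\theta$. Then $K>k$, and
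\[
\sum_{i=j}^{K-1}\ell_i\ge(k-j+1)\,\theta,\qquad j=1,\dots,k.
\]
\end{lemma}

\begin{proof}
Since $\Lambda$ is not positive semidefinite, $K>k$. Fix $t\in(0,\theta)$ and put $y_i=\ell_i+t>0$ for $i<K$. Write $\mathsf e_k$ for the $k$th elementary symmetric polynomial. The order-$k$ principal minors of $\Lambda+tI_K$ are positive, and their sum is $\mathsf e_k$ of its eigenvalues. Thus
\[
\mathsf e_k(y)>(\theta-t)\,\mathsf e_{k-1}(y).
\]
Every set of $k$ indices contains at least $k-j+1$ indices that are at least $j$. Comparing monomials gives
\[
(k-j+1)\,\mathsf e_k(y)\le\mathsf e_{k-1}(y)\sum_{i\ge j}y_i .
\]
Combine the two displays, divide by $\mathsf e_{k-1}(y)>0$, and let $t\downarrow0$.
\end{proof}

\begin{proof}[Proof of the theorem]
\emph{Step 1: reduction to signs.} Under the null, $q'r=q'\varepsilon$ and $r'Qr=\varepsilon'Q\varepsilon$. Let $\Xi$ be the $n\times K$ matrix whose $j$th column agrees with $\varepsilon$ on $B_j$ and vanishes elsewhere. By Assumption~\ref{ass:sym}, $\varepsilon$ has the law of $\Xi s$, where $s$ is uniform on $\{\pm1\}^K$ and independent of $\Xi$.

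Condition on $\Xi$. Put $a=\Xi'q$, $N=\Xi'Q\Xi$ and $\Lambda=N-aa'$. By \eqref{eq:sparse}, the principal submatrices of $\Lambda$ of order at most $k$ are positive semidefinite. For $L\ge1$, let $\mathcal E$ be the event $(a's)^2>L^2s'Ns$, and let $p$ be its conditional probability. It suffices to bound $p$, and we may assume $p>0$.

\emph{Step 2: rejection forces $k$ small eigenvalues.} On $\mathcal E$ we have $s'\Lambda s<0$. As $\Lambda$ is a rank-one perturbation of $N\succeq0$, it has exactly one negative eigenvalue $-\theta$, with unit eigenvector $v$. Write $\Lambda=\Lambda_+-\theta vv'$. Let $\ell_1\ge\dots\ge\ell_{K-1}\ge\ell_K=0$ be the eigenvalues of $\Lambda_+$. Since $N\succeq\Lambda$ and $N\succeq0$, the $j$th largest eigenvalue of $N$ is at least $\ell_j$ for every $j$. On $\mathcal E$,
\[
\theta(v's)^2=s'\Lambda_+s+(a's)^2-s'Ns\ \ge\ s'\Lambda_+s+(L^2-1)\,s'Ns .
\]
Let $\Gamma=\E[ss'\mid\mathcal E]$, with eigenvalues $c_1\le\dots\le c_K$, and put $c_0=0$. The trace of a product of two symmetric matrices is at least the inner product of their oppositely ordered eigenvalues. Taking expectations given $\mathcal E$ therefore gives
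\[
\theta\,v'\Gamma v\ \ge\ L^2\sum_{j=1}^K\ell_jc_j .
\]
By summation by parts and Lemma~\ref{lem:spectrum},
\[
\sum_{j=1}^K\ell_jc_j=\sum_{j=1}^K(c_j-c_{j-1})\sum_{i\ge j}\ell_i
\ \ge\ \theta\sum_{j=1}^k(c_j-c_{j-1})(k-j+1)=\theta\sum_{j=1}^kc_j .
\]
Hence $c_1+\dots+c_k\le v'\Gamma v/L^2$.

\emph{Step 3: the probability bound.} Hoeffding's inequality states that $\Pp((v's)^2>t)\le2e^{-t/2}$. Therefore
\[
v'\Gamma v\le\int_0^\infty\min\{1,2e^{-t/2}/p\}\,dt=2\log(2/p)+2 .
\]
Given $\mathcal E$, the vector $s$ is uniform on $p2^K$ points, so its entropy is $K\log2-\log(1/p)$. Apply Lemma~\ref{lem:entropy}. Because $h$ is nonnegative, convex and nonincreasing,
\begin{equation}\label{eq:master}
\log\frac1p\ \ge\ \sum_{j=1}^kh(c_j)\ \ge\ k\,h\Big(\frac{2\log(2/p)+2}{kL^2}\Big).
\end{equation}

For (a), take $L=L_{k,\alpha}$ and suppose $p>\alpha$. By \eqref{eq:L} and monotonicity of $h$, the right side of \eqref{eq:master} is at least $\log(1/\alpha)$. This contradicts $p>\alpha$.

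For (b), take $L=1$. If $2\log(2/p)+2\ge k/3$, then $p\le2e^{1-k/6}$. Otherwise \eqref{eq:master} gives
\[
\log(1/p)\ge k\,h(1/3)\ge k\,(1-e^{2/3}/3)/2\ge k/6,
\]
where we used $g(d)\ge(1-d)/2$ and $e^{2/3}<2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dual} (Dual form)}

\emph{Restatement.} $W_k=\inf\|\E zz'\|_{\mathrm{op}}$, and $\Vk/\dim\Z\le W_k\le\Vk$.

\begin{proof}
Let $\mathcal C$ be the convex hull of the matrices $zz'$, where $z=M_D(x-\mu)$ and $\mu$ is $k$-sparse. Every $A\in\mathcal A$ satisfies $A=M_DAM_D$, so $w_k(A)=\inf_{\Theta\in\mathcal C}\tr(A\Theta)$. The function $\tr(A\Theta)$ is bilinear, both sets are convex, and $\mathcal A$ is compact. Under these conditions the minimax theorem of \citet{Sion1958} allows the maximum and infimum to be exchanged:
\[
W_k=\inf_{\Theta\in\mathcal C}\max_{A\in\mathcal A}\tr(A\Theta)=\inf_{\Theta\in\mathcal C}\|\Theta\|_{\mathrm{op}}.
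\]
The last equality holds because $\Theta\succeq0$ has range in $\Z$. A nonrandom $\mu$ gives $W_k\le\Vk$. The choice $A=M_D/\dim\Z$ gives the other inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} (Minimax precision)}

\emph{Restatement.} (a) If $2^{-k}<\alpha$, then $I_A$ is exact and has mean squared error at most $(1+L_{k,\alpha}^2)\sigma^2/w_k(A)$. (b) If $\eta=2^{k-1}\alpha<1$, every exact confidence set has risk at least $(1-\eta)\sigma^2/(2W_k)$ over $\mathcal G$.

\begin{proof}
(a) Write $w=w_k(A)$ and $L=L_{k,\alpha}$. Taking $\mu=0$ shows $x'Ax\ge w>0$. Put
\[
q=\frac{Ax}{x'Ax},\qquad Q=\frac1w\Big(A-\frac{Axx'A}{x'Ax}\Big).
\]
Then $Q\succeq0$, $q'D=0$ and $QD=0$. For $r=Y-x\beta$ we have $q'r=\hbeta_A-\beta$ and $r'Qr=\widehat s_A^{\,2}/w$. If $\mu$ is $k$-sparse and $t=q'\mu\ne0$, then
\[
w\,\mu'Q\mu=(\mu-tx)'A(\mu-tx)=t^2\,(x-\mu/t)'A(x-\mu/t)\ge t^2w .
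\]
So \eqref{eq:sparse} holds, and Theorem~\ref{thm:exact}(a) gives exactness.

Next, $\varepsilon'A\varepsilon=(x'Ax)(\hbeta_A-\beta)^2+\widehat s_A^{\,2}$. By Cauchy--Schwarz and $x'Ax\ge w$,
\[
\err(I_A)^2=\Big(|\hbeta_A-\beta|+\frac{L\widehat s_A}{\sqrt w}\Big)^2\le(1+L^2)\,\frac{\varepsilon'A\varepsilon}{w}.
\]
Finally, $\E\,\varepsilon'A\varepsilon\le\sigma^2\tr A\le\sigma^2$.

(b) Let $I$ be exact and put $\phi(y)=\Pp(0\notin I\mid Y=y)$. Fix $W>W_k$. By Lemma~\ref{lem:dual} there is a random $k$-sparse $\mu$, with finitely many values, such that $z=M_D(x-\mu)$ satisfies $\E zz'\preceq WI_n$. Put $\delta=\sigma/\sqrt W$ and fix $\vartheta\in(0,1)$.

Define an error law as follows. With probability $(1-\vartheta)/2$ each, let $\varepsilon=\delta z$ or $\varepsilon=-\delta z$. With probability $\vartheta$, let $\varepsilon$ be centered Gaussian with covariance
\[
\big\{\sigma^2I_n-(1-\vartheta)\delta^2\,\E zz'\big\}/\vartheta\ \succeq\ 0 .
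\]
This law has mean zero and covariance $\sigma^2I_n$, so it belongs to $\mathcal G$.

The risk is at least its average under any prior on $(\beta,\gamma)$. Let $\beta$ be uniform on $\{\pm\delta\}$. Independently, let $D\gamma=\xi_m\sim N(0,m^2(I_n-M_D))$. Recall that $\err(I)\ge\delta$ when $0\in I$. Keeping only the cases where $\beta=\tau\delta$ and $\varepsilon=-\tau\delta z$ gives
\[
\Risk(I,\mathcal G)\ \ge\ \frac{(1-\vartheta)\delta^2}{4}\sum_{\tau=\pm1}\E\big[1-\phi\big(\tau\delta(x-z)+\xi_m\big)\big].
\]
Now $x-z=\mu+(I_n-M_D)(x-\mu)$, and the last term takes finitely many values in the column space of $D$. Translating $\xi_m$ by a fixed vector in that space changes its law by $o(1)$ in total variation as $m\to\infty$. The sum over $\tau$ therefore equals
\[
\sum_{\tau=\pm1}\E\big[1-\phi(\tau\delta\mu+\xi_m)\big]+o(1).
\]
Apply \eqref{eq:hide} with zero errors, conditionally on $\mu$ and $\xi_m$. It shows that this is at least $2-2\eta+o(1)$. Let $m\to\infty$, then $\vartheta\downarrow0$ and $W\downarrow W_k$.
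\end{proof}

\subsection{Proof of Theorem~\ref{thm:leverage} (Trimmed variation is attainable)}

\emph{Restatement.} With singleton blocks, $(\rho_k/10)^k\,\Vk/k!\le W_k\le\Vk$.

The next lemma places the residualized treatments for all deleted sets, after normalization, inside one ellipsoid of bounded trace. The notation $\Z_S$ and $P_S$ applies to any subspace $\Z$.

\begin{lemma}\label{lem:ellipsoid}
Let $\Z\subseteq\R^n$ be a subspace, $k\ge0$ and $\rho\in(0,1]$. Suppose that for $|S|\le k-1$, every diagonal entry of $P_S$ is either zero or at least $\rho$. Then for each $y\in\R^n$ there is $H\succeq0$, with range in $\Z$ and $\tr H\le T_k:=k!\,(10/\rho)^k$, such that
\[
uu'\preceq H\qquad\text{whenever }|S|\le k,\ P_Sy\ne0\text{ and }u=P_Sy/\|P_Sy\|.
\]
\end{lemma}

\begin{proof}
If $P_\emptyset y=0$, take $H=0$. Otherwise we may project and rescale so that $y\in\Z$ and $\|y\|=1$. We use induction on $k$. For $k=0$, take $H=yy'$.

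Let $k\ge1$. The hypothesis with $k-1$ holds for $\Z$ and for each $\Z_{\{i\}}$. Let $\one_i$ be the $i$th coordinate vector. Let $H_i$ and $\widetilde H_i$ be the matrices that the induction hypothesis supplies for $(\Z,\one_i)$ and $(\Z_{\{i\}},y)$ respectively. Set
\[
H=4yy'+\frac{2k}{\rho}\sum_{i=1}^ny_i^2\,(2H_i+\widetilde H_i).
\]
Its range lies in $\Z$, and its trace is at most $4+6kT_{k-1}/\rho\le T_k$.

Fix $S$ and $u$ as in the statement. Replace $S$ by a minimal subset that defines the same space $\Z_S$; this does not change $u$. For $i\in S$ put $p_i=P_{S\setminus\{i\}}\one_i$. By minimality $p_i\ne0$, so its $i$th coordinate is $\|p_i\|^2=(P_{S\setminus\{i\}})_{ii}\ge\rho$. The vector $p_i$ lies in $\Z$, vanishes on $S\setminus\{i\}$, and is orthogonal to $\Z_S$. It follows that
\[
y-P_Sy=\sum_{i\in S}y_i\,p_i/\|p_i\|^2 ,
\]
because the right side is orthogonal to $\Z_S$ and subtracting it from $y$ leaves an element of $\Z_S$. Put $u_i=p_i/\|p_i\|$, so that $u_iu_i'\preceq H_i$. By Cauchy--Schwarz,
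\begin{equation}\label{eq:repair}
\{a'(y-P_Sy)\}^2\le\frac k\rho\sum_{i\in S}y_i^2\,(a'u_i)^2\qquad\text{for all }a\in\R^n .
\end{equation}

Suppose first that $\|P_Sy\|^2\ge1/2$. Then for every $a$,
\[
(a'u)^2\le2(a'P_Sy)^2\le4(a'y)^2+\frac{4k}\rho\sum_{i\in S}y_i^2\,a'H_ia\le a'Ha .
\]
Otherwise $\|y-P_Sy\|^2>1/2$. Taking $a$ in \eqref{eq:repair} to be the unit vector along $y-P_Sy$ gives $(2k/\rho)\sum_{i\in S}y_i^2\ge1$. For each $i\in S$ we have $\Z_S=(\Z_{\{i\}})_{S\setminus\{i\}}$, and so $uu'\preceq\widetilde H_i$. Hence $uu'\preceq H$ in this case too.
\end{proof}

\begin{proof}[Proof of the theorem]
The upper bound is in Lemma~\ref{lem:dual}. For the lower bound assume $\Vk>0$. Apply Lemma~\ref{lem:ellipsoid} with $y=x$ and $\rho=\rho_k$, and put $A=H/T_k\in\mathcal A$. Let $\mu$ be supported on $S$ with $|S|\le k$. The vector $u=P_Sx/\|P_Sx\|$ is orthogonal to $\mu$, so
\[
(x-\mu)'H(x-\mu)\ge(u'x)^2=\|P_Sx\|^2\ge\Vk .
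\]
Thus $w_k(A)\ge\Vk/T_k$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:resist} (Resistance controls the margin)}

\emph{Restatement.} (a) In a two-way design, $1/\rho_k\le4k(2R+1)$. (b) There are two-way designs with $R\to\infty$ and $W_k/\Vk\le2^k(k+1)^{k+1}R^{-k}$.

\begin{proof}
We use two standard descriptions of the effective resistance between vertices $u$ and $v$ \citep[Chapter~2]{LyonsPeres2016}. It is the minimum sum of squares of a unit flow from $u$ to $v$. It is also the maximum of $(\psi(u)-\psi(v))^2/\sum_e(\Delta_e\psi)^2$ over vertex functions $\psi$, where $\Delta_e\psi$ is the difference across edge $e$.

(a) Let $|S|\le k-1$ and $(P_S)_{ii}>0$. Let $u,v$ be the endpoints of edge $i$, and put $F=S\cup\{i\}$. The entry $(P_S)_{ii}$ is the maximum of $q_i^2/\|q\|^2$ over nonzero circulations that vanish on $S$. So $u$ and $v$ are connected in $G-F$, and $(P_S)_{ii}=1/(1+R_F)$, where $R_F$ is their effective resistance in $G-F$.

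Let $\varphi$ be the voltage of the unit current from $u$ to $v$ in $G-F$, with $\varphi(v)=0$ and $\varphi(u)=R_F$. Set $\varphi=0$ on the other components of $G-F$. Then $0\le\varphi\le R_F$. For each $t\in(0,R_F)$ that is not a value of $\varphi$, the edges of $G-F$ that cross level $t$ satisfy $\sum_e|\Delta_e\varphi|=1$. In particular, $|\Delta_e\varphi|\le1$ on every edge of $G-F$.

At the endpoints of edges in $F$, the function $\varphi$ takes at most $2k$ values, among them $0$ and $R_F$. Hence some interval $(a,b)\subseteq(0,R_F)$ of length $\ell\ge R_F/(2k-1)$ contains none of these values. Define
\[
\psi=\max\{0,\min(\varphi-a,\,b-\varphi)\}.
\]
It vanishes at every endpoint of $F$. For an edge $e\notin F$, let $o_e$ be the length of the part of $(a,b)$ lying between the two values of $\varphi$ on $e$. Then $|\Delta_e\psi|\le o_e\le|\Delta_e\varphi|$. Integrating the level-crossing identity over $(a,b)$ gives
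\[
\sum_{e\in G}(\Delta_e\psi)^2\le\sum_{e\notin F}|\Delta_e\varphi|\,o_e=\ell .
\]
A path from $v$ to $u$ in $G-F$ contains a vertex at which $\varphi$ is within $1/2$ of $(a+b)/2$. There $\psi\ge(\ell-1)/2$, whereas $\psi(u)=0$. If $\ell\ge1$, it follows that
\[
R\ge\frac{(\ell-1)^2}{4\ell}\ge\frac{\ell-2}4 .
\]
So $\ell\le4R+2$ in all cases, and $1+R_F\le1+(2k-1)(4R+2)\le4k(2R+1)$. The bound on $W_k$ follows from Theorem~\ref{thm:leverage}.

(b) Let $N\ge4$ be even. Start with a cycle of $N$ edges, called level $0$. For $j=1,\dots,k$, join the endpoints of each edge of level $j-1$ by a new path of $N-1$ edges of level $j$, called its bypass. The graph is bipartite. Its diameter, and hence $R$, is at most $(k+1)N$.

Reversing an edge changes the sign of one coordinate and affects neither $W_k$ nor $\Vk$. We may therefore orient the base cycle cyclically, and each bypass in the direction of its parent edge.

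A \emph{chain} is a sequence $e_0,\dots,e_k$ with $e_0$ at level $0$ and each $e_j$ on the bypass of $e_{j-1}$. For a circulation $q$, the sum $\sum_jq_{e_j}$ is the same for all chains. To see this, define the total flow of an edge as its own flow plus, below level $k$, the total flow of any edge on its bypass. By downward induction on the level, conservation at vertices shows that total flow is constant along each bypass and along the base cycle. The indicator vectors of any two chains therefore differ by an element of $\Z^\perp$. Let $x$ be one of these indicators.

Let $\mu$ be the indicator of the first $k$ edges of a uniformly random chain. Then $M_D(x-\mu)=M_D\one_{e_k}$, and $e_k$ is uniform on $N(N-1)^k$ edges. Lemma~\ref{lem:dual} gives $W_k\le1/\{N(N-1)^k\}$.

Now let $|S|\le k$. Start from the base cycle, and as long as the current cycle contains an edge of $S$, replace that edge by its bypass. Each replacement uses a new edge of $S$. An edge of level $k$ enters only after its $k$ ancestors have been replaced, which exhausts $S$. The process therefore ends at a directed cycle that avoids $S$ and has at most $(k+1)N$ edges. Replacement preserves total flow, so the indicator $q$ of this cycle satisfies $q'x=1$. Hence $\Vk\ge1/\{(k+1)N\}$, and
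\[
\frac{W_k}{\Vk}\le\frac{k+1}{(N-1)^k}\le\frac{2^k(k+1)^{k+1}}{R^k}.
\]
The ratio tends to zero as $N\to\infty$, so $R\to\infty$ by part (a).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:dom} (Dominance up to constants)}

\emph{Restatement.} $W_k$ satisfies the stated lower bounds in terms of $\Sigma^{(k)}$, and $\Risk(I_*,\mathcal G)\le C_\alpha\Risk(I_{\mathrm{flip}},\mathcal N)$.

\begin{proof}
Put $a_c=\operatorname{sign}(b_c)\min(|b_c|,|b_{k+1}|)$ and $\bar v=\sum_ca_cv_c$. Then $\|\bar v\|^2=\sum_ca_c^2=\Sigma^{(k)}+kb_{k+1}^2$. Let
\[
H=k^{-1/2}\,\bar v\bar v'+\sum_ca_c^2\,v_cv_c',\qquad\text{so that}\quad\tr H=(1+k^{-1/2})\|\bar v\|^2 .
\]
A $k$-sparse vector $\mu$ meets at most $k$ supports; let $T$ index them. With $y=x-\mu$,
\[
\bar v'y-\sum_{c\in T}a_cv_c'y=\sum_{c\notin T}a_cb_c\ \ge\ \sum_{c\notin T}a_c^2\ \ge\ \Sigma^{(k)} .
\]
Cauchy--Schwarz gives $(\Sigma^{(k)})^2\le(\sqrt k+k)\,y'Hy$. Taking $A=H/\tr H$ proves the first inequality. The second follows from $b_{k+1}^2\le\Sigma^{(k)}$ and $(1+\sqrt k)^2\le2(k+1)$.

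The set $I_{\mathrm{flip}}$ uses the outcome only through the $C$ variables $v_c'Y=b_c\beta+v_c'\varepsilon$. These form a model of type \eqref{eq:model} with no nuisance regressors and singleton blocks, whose trimmed variation is $\Sigma^{(k)}$. Sign-flip tests are exact in that model. Under $\mathcal N$ its errors are independent $N(0,\sigma^2)$. With $\eta=2^{k-1}\alpha$, Proposition~\ref{prop:gauss} gives
\[
\Risk(I_{\mathrm{flip}},\mathcal N)\ge\Phi\big(-1-\Phi^{-1}(\eta)\big)\,\sigma^2/\Sigma^{(k)} .
\]
If $\Sigma^{(k)}=0$ this risk is infinite. Otherwise the bound on $W_k$ and Theorem~\ref{thm:main}(a) give the claim with
\[
C_\alpha=\frac{2(k+1)^2(1+L_{k,\alpha}^2)}{\Phi(-1-\Phi^{-1}(\eta))}.\qedhere
\]
\end{proof}

\end{document}
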